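# LOCAL PRIVACY BEYOND RANDOMIZED RESPONSE AND STATISTICAL QUERIES, UNDER CRYPTOGRAPHIC ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized response is the most informative way to release a binary label under pure label differential privacy (LabelDP), and local differential privacy (LDP) learns exactly what statistical queries learn. This paper shows that, under cryptographic assumptions, both principles fail for polynomial-time analysts. Privacy remains pure and information-theoretic. First, we assume indistinguishability obfuscation and the decisional Diffie–Hellman (DDH) and decisional linear assumptions. We construct a learning problem with a specific feature distribution and a mechanism that uses an honestly generated public reference string. The mechanism has a vanishing privacy budget and permits efficient exact learning. Randomized response, at any constant budget, permits no efficient prediction noticeably better than chance. For a $d$-dimensional linear support vector machine (SVM) with public side information, the construction separates $d^{\gamma}$ samples from $d^{1-\gamma}$ samples, for any fixed $\gamma\in(0,1/2)$. Second, assuming DDH and the hardness of learning with errors, we construct a class that one round of LDP learns efficiently under every distribution, with no reference string. No efficient statistical query algorithm learns this class even weakly.

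## 1 INTRODUCTION

Randomized response (Warner, 1965) protects a sensitive label by flipping it with a known probability. It underlies much of the work on LabelDP, in which features are public and labels are private (Ghazi et al., 2021). Whoever collects such labels must first decide which mechanism will leave them most useful.

A number of works optimize this choice. Holohan et al. (2017) found the best response probabilities for estimating a proportion. Zhang et al. (2025) treated binary regression. Anonymous (2026), the starting point of the present paper, developed inference for the linear SVM and showed that symmetric randomized response minimizes a variance criterion among binary ε-LabelDP mechanisms. Chua et al. (2026) obtained tight rates for convex optimization with locally private labels.

Two general theorems suggest that nothing essential lies beyond such simple mechanisms. Kairouz et al. (2015) showed that every ε-private mechanism on one bit is a post-processing of randomized response. Kasiviswanathan et al. (2011) showed that every pure LDP learner can be simulated in the statistical query (SQ) model of Kearns (1998). Both simulations use the output probabilities of the mechanism. They are efficient for *transparent* mechanisms, whose probabilities can be computed efficiently, and the second paper makes this hypothesis explicit. A mechanism, however, only needs to be efficiently samplable. This leaves open whether some mechanism can serve an efficient analyst better than randomized response does.

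We show that it can, and that transparency cannot be dropped from either simulation. The paper makes three contributions.

1. **A label mechanism that beats randomized response**. Under obfuscation and two standard group assumptions, and with an honestly generated reference string, we give a mechanism with budget $1/\lambda$, where $\lambda$ is the security parameter. It allows efficient exact learning of a problem on which randomized response is useless even at budget $\log(\lambda-1)$.
2. **A nearly maximal sample gap for the linear SVM**. In the same setting, for constructed problems with public side information, the mechanism recovers all $d$ coefficients from $d^\gamma$ users. An efficient analyst with $d^{1-\gamma}$ randomized responses at a constant budget essentially guesses their signs.
3. **Efficient LDP is strictly stronger than efficient SQ**. Under DDH and learning with errors, we separate the two models for distribution-free learning. The protocol has one round, is private on every input and needs no reference string.

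We know of no earlier separation of either kind. Bun & Zhandry (2016) used cryptography to show that privacy can make learning computationally harder. Bun et al. (2016) and Ghazi et al. (2023) gained utility by weakening privacy to a computational notion, which we do not do. The closest mechanism is the cryptographic randomized response of Ambainis et al. (2004), which uses oblivious transfer to stop respondents from controlling their own noise. We borrow that idea and show that it changes what can be learned efficiently.

Section 2 defines the models, Section 3 states the results, Section 4 gives the constructions and Section 5 concludes. All proofs are in the appendix.

## 2 LEARNING WITH RANDOMIZED RESPONSE

Each user holds a feature string $x$, drawn independently from a distribution $\mathcal D$, and a label $y=c(x)\in\{0,1\}$. The analyst outputs a circuit $f$, whose error is $\Pr_{\mathcal D}(f(x)\ne c(x))$. Our positive results use uniform polynomial-time algorithms. In assumptions and hardness statements, *efficient* means a circuit family of size polynomial in $\lambda$. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Throughout, $\lambda$ is sufficiently large.

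**Definition 1.** *A mechanism $M$ is ε-LabelDP if*
$$\Pr(M(x,y)=z)\le e^\varepsilon\Pr(M(x,1-y)=z)\quad\text{for all }x,y,z.$$
*The analyst then sees $(x,z)$. It is ε-LDP if*
$$\Pr(M(x,y)=z)\le e^\varepsilon\Pr(M(x',y')=z)\quad\text{for all }x,x',y,y',z.$$
*The analyst then sees only $z$. In a one-round protocol, each user sends one message from a mechanism assigned in advance.*

Randomized response $\mathrm{RR}_\varepsilon$ flips a bit with probability $1/(1+e^\varepsilon)$. Learning from it is the same as learning with random classification noise of known rate.

**Definition 2.** *An efficient SQ learner adaptively submits Boolean circuits $\phi$. It receives $\mathbb E_{\mathcal D}\,\phi(x,c(x))$ up to an arbitrary error within an inverse-polynomial tolerance.*

The next statement is the algorithmic form of the theorem of Kairouz et al. (2015).

**Proposition 1.** *Let $M$ be a polynomial-time ε-LabelDP mechanism, with $\varepsilon\ge1/\mathrm{poly}(\lambda)$. If $M$ is transparent, then $M(x,y)$ can be sampled efficiently from $(x,\mathrm{RR}_\varepsilon(y))$, up to negligible error in total variation. If $\mathrm{NP}\subseteq\mathrm{BPP}$, this holds without transparency, up to any inverse-polynomial error.*

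Thus feature-dependent and asymmetric response probabilities cannot improve on $\mathrm{RR}_\varepsilon$ under pure privacy. A mechanism that does improve on it must rely on some hardness assumption.

## 3 THEORETICAL RESULTS

We use the following assumptions.

**Assumption 1 (DDH).** *There are groups $\mathbb G=\langle g\rangle$ of prime order $P>2^\lambda$, constructible from $1^\lambda$ in deterministic polynomial time, with efficient operations and unique, efficiently recognizable encodings. For uniform $a,b,t\in\mathbb Z_P$, the triples $(g^a,g^b,g^{ab})$ and $(g^a,g^b,g^t)$ are computationally indistinguishable.*

**Assumption 2.** *Indistinguishability obfuscation exists for polynomial-size circuits, and the decisional linear assumption holds in some family of bilinear groups.*

**Assumption 3.** *Learning with errors, with a subexponential modulus-to-noise ratio, is hard for efficient algorithms.*

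Indistinguishability obfuscation was constructed from well-studied assumptions by Jain et al. (2021). Appendix A.1 lists the exact consequences of Assumptions 2 and 3 that we use. Computational hardness enters only the lower bounds, so privacy holds against unbounded observers.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are polynomial-time algorithms that draw a public reference string $\mathsf{crs}$ and then a learning problem $(\mathcal D,c)$, and there is a polynomial-time mechanism $M_{\mathsf{crs}}$, with the following properties.*

*(i) For every $\mathsf{crs}$ that can be drawn, $M_{\mathsf{crs}}$ is $(1/\lambda)$-LabelDP. This holds at every feature string.*

*(ii) Given $\mathrm{poly}(\lambda)$ pairs $(x,M_{\mathsf{crs}}(x,c(x)))$, a polynomial-time analyst outputs a classifier with error zero, except with negligible probability.*

*(iii) Let $\varepsilon'\le\log(\lambda-1)$. Given $\mathsf{crs}$ and any polynomial number of pairs $(x,\mathrm{RR}_{\varepsilon'}(c(x)))$, every efficient analyst has expected error at least $1/2$ minus a negligible quantity. The expectation includes the draw of $\mathsf{crs}$ and $(\mathcal D,c)$.*

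The mechanism contains no secret, and the analyst in (iii) may run it freely. By Proposition 1, part (iii) extends to every one-round protocol with transparent $\varepsilon'$-LabelDP mechanisms.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and fix $\gamma\in(0,1/2)$ and $\varepsilon'>0$. For a polynomial $d=d(\lambda)$, there is a random linear SVM problem, drawn after $\mathsf{crs}$, that comes with a public string of length $\mathrm{poly}(\lambda)$. Its features are uniform on the standard basis of $\mathbb R^d$. Let $\theta^*\in\{-1,+1\}^d$ be its minimum-norm hinge-risk minimizer without intercept.*

*(i) From $\lceil d^\gamma\rceil$ users running $M_{\mathsf{crs}}$, a polynomial-time analyst recovers $\theta^*$ exactly, except with negligible probability.*

*(ii) From $\lfloor d^{1-\gamma}\rfloor$ users running $\mathrm{RR}_{\varepsilon'}$, every efficient analyst gets an expected fraction of at most $1/2+o(1)$ of the signs of $\theta^*$ right.*

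Coordinatewise majority recovers $\theta^*$ from $O(d\log d)$ randomized responses, so this gap is nearly the largest possible. It concerns growing dimension and does not conflict with the fixed-dimension optimality in Anonymous (2026).

The next result protects the features as well.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold. There is a class $\mathcal C_\lambda$ of polynomial-size circuits with the following properties.*

*(i) For all $\alpha,\varepsilon\in[2^{-\lambda},1]$, there is a one-round ε-LDP protocol whose number of users and running time are $\mathrm{poly}(\lambda,1/\alpha,1/\varepsilon)$. For every $c\in\mathcal C_\lambda$ and every distribution $\mathcal D$, it achieves error at most $\alpha$, except with negligible probability.*

*(ii) There is a random pair $(\mathcal D,c)$, with $c\in\mathcal C_\lambda$, that is hard for SQ learners. For every efficient SQ learner, some valid oracle makes the probability of error at most $1/2-\lambda^{-k}$ negligible, for every constant $k$.*

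Efficient SQ learners can be simulated efficiently under LDP (Kasiviswanathan et al., 2011). Theorem 2 shows that this inclusion is strict. In particular, computational hardness for SQ algorithms does not imply computational hardness for locally private ones.

## 4 MECHANISMS UNDER LABELDP AND LDP

Both constructions place public cryptographic parameters inside the examples, as in Kearns & Valiant (1994) and Bun & Zhandry (2016).

### 4.1 A mechanism under ε-LabelDP

The user performs randomized response under encryption, without learning whether the flip occurred, and proves that this was done. An obfuscated program in the features predicts labels, but only when shown messages with the intended noise rate. An analyst who feeds already flipped labels into the mechanism adds noise twice and misses this rate.

**Parameters.** Let $m$ be the power of two with $8\lambda\le m<16\lambda$. Let $R=\{0,\dots,m-1\}$, and let $\oplus$ denote bitwise exclusive or. For $r\in R$, set
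$$\eta=\frac12-\frac1m,\qquad e(r)=\mathbf 1\{r<\eta m\},\qquad \nu(r)=\mathbf 1\{r=0\}.$$
Let $p=m^6$, $q=p^2$ and $J=\mathbb F_q\times\mathbb F_p$. Identify $\beta\in\mathbb F_q$ with $(\beta_1,\beta_2)\in\mathbb F_p^2$. For $v\in\mathbb F_p$, let $(A_v(\beta),B_v(\beta))\in R^2$ be the first $2\log_2m$ bits of $\beta_1+v\beta_2$. The string $\mathsf{crs}$ is drawn in the hiding mode of the proof system (T2) of Appendix A.1.

**Target.** Draw puncturable pseudorandom functions $F$ and $F'$ on $J\times\{0,1\}^\lambda$, with values in $\{0,1\}$ and $R$ respectively. Draw a uniform polynomial $K$ over $\mathbb F_q$ of degree less than $\lambda$. For $j=(u,v)\in J$, define
$$c(j,w)=F(j,w)\oplus\nu\big(F'(j,w)\oplus A_v(K(u))\big).\tag{1}$$

**Features.** Draw uniform $\kappa,t_j\in\mathbb Z_P$ and $s_j\in R$, for $j\in J$. Set $h=g^\kappa$ and form the ElGamal encryptions $(C_j,C_j')=(g^{t_j},h^{t_j}g^{s_j})$. The string $\mathsf{pub}$ consists of $h$, these encryptions and an obfuscation of the program $\Pi$ below. Under $\mathcal D$, the feature is $x=(\mathsf{pub},j,w)$ with $(j,w)$ uniform, and its label is $c(j,w)$.

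**Mechanism.** If $x$ does not parse, or $h,C_j,C_j'$ are not all in $\mathbb G$, output $\bot$. Otherwise draw uniform $r\in R$ and $\rho_a,\rho_a'\in\mathbb Z_P$, and compute
$$D_a=\Big(C_j^{\rho_a}g^{\rho_a'},\ (C_j'g^{-a})^{\rho_a}\,h^{\rho_a'}\,g^{\,y\oplus e(r\oplus a)}\Big),\qquad a\in R.\tag{2}$$
Output $D=(D_a)_{a\in R}$ with a proof $\pi$ that (2) holds for some witness $(y,r,\rho,\rho')$. Formula (2) is the oblivious transfer of Aiello et al. (2001) and Naor & Pinkas (2001).

**Program $\Pi$.** The input is a test point $(j^*,w^*)$ and one triple $(w_j,D^j,\pi_j)$ for each $j\in J$.

1. Output $\bot$ if any proof fails.
2. Decrypt $D^j_{s_j}$ to $g^{T_j}$. Output $\bot$ unless every $T_j\in\{0,1\}$.
3. Output $c(j^*,w^*)$ if the following holds for every $u\in\mathbb F_q$, and $\bot$ otherwise:
$$\#\{j\in\{u\}\times\mathbb F_p:\ T_j\ne c(j,w_j)\}\le(\eta+m^{-2})p.\tag{3}$$

The hardness proof must overcome a circularity. The program hides its keys only if the analyst cannot satisfy (3), and the analyst fails to satisfy (3) only if the keys are hidden. The polynomial $K$ resolves this. After indistinguishable changes to the experiment, *every* accepted input reveals $K$ by list recovery, so the program no longer needs to store it.

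### 4.2 A mechanism under ε-LDP

Here positive examples carry encrypted shares of a password. Any three distinct positive examples determine the password, while the shares in any two are independent of it. The protocol aggregates encrypted shares across users. In contrast, the squared effect of a statistical query can be tested with only two examples.

**Class.** Draw a uniform password $K\in\mathbb F_{2^\lambda}$. For each two-element set $I\subset[\lambda]$, draw an independent three-out-of-four Shamir sharing $(K_{I,a})_{a\in\{0,1\}^2}$ of $K$. Write the bits of a share as signs $K_{I,a}[t]\in\{-1,+1\}$, for $t\in[\lambda]$.

Draw uniform $\kappa\in\mathbb Z_P^*$ and pseudorandom functions $F$ and $F'$ with values in $\{0,1\}$ and $\mathbb Z_P^*$. For $w\in\{0,1\}^\lambda$, let $E(w)$ list, for all $(I,t)$, the pairs
$$\big(g^\rho,\ g^{\rho\kappa K_{I,w_I}[t]}\big),\qquad\rho=F'(w,I,t).\tag{4}$$

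The string $\mathsf{pub}$ contains the public keys of a homomorphic encryption scheme, an encryption of $\kappa$, and a lockable obfuscation. The obfuscation releases $\kappa$ and the keys of $F,F'$ when given a ciphertext that decrypts to $K$. This pairing of the two tools follows Goyal et al. (2017) and Wichs & Zirdelis (2017). Define
$$c(x)=1\iff x=(\mathsf{pub},w,E(w))\text{ for some }w\text{ with }F(w)=1.$$
The class $\mathcal C_\lambda$ contains all functions obtained in this way.

**Mechanism.** For $U\in\mathbb G\setminus\{1\}$, let $\mathrm{sgn}(U)=+1$ if the encoding of $U$ precedes that of $U^{-1}$, and $-1$ otherwise. Since $P$ is odd, $\mathrm{sgn}(U^{-1})=-\mathrm{sgn}(U)$.

A user assigned the index $(I,a,t)$ reads the pair $(A,B)$ at position $(I,t)$ of its record and draws uniform $r\in\mathbb Z_P^*$. If $y=1$, $w_I=a$ and $A,B\in\mathbb G\setminus\{1\}$, it sends
$$(U,S)=\big(A^r,\ \mathrm{RR}_\varepsilon(\mathrm{sgn}(B^r))\big).\tag{5}$$
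Otherwise it sends $g^r$ and a uniform sign. The remaining users apply ordinary randomized response, as described in Appendix A.5.

## 5 CONCLUSION

Under cryptographic assumptions, the most informative private mechanism need not be the most useful one for an efficient analyst. With an honest reference string, this happens already for a single binary label and for the linear SVM. When features are also private, efficient local learning goes beyond statistical queries with no reference string.

The learning problems are constructed and the polynomials are large, so these mechanisms are not practical proposals. Theorem 1 also has two limitations that Theorem 2 avoids. Its learner relies on the feature distribution, and a maliciously generated reference string could destroy privacy. Removing either limitation is open, as is finding a natural learning problem with such a gap.

## REFERENCES

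W. Aiello, Y. Ishai, and O. Reingold. Priced oblivious transfer: How to sell digital goods. In *EUROCRYPT*, 2001.

A. Ambainis, M. Jakobsson, and H. Lipmaa. Cryptographic randomized response techniques. In *PKC*, 2004.

Anonymous. Support vector machines with randomized response. Submission to ICLR 2027, 2026.

Z. Brakerski, C. Gentry, and V. Vaikuntanathan. (Leveled) fully homomorphic encryption without bootstrapping. In *ITCS*, 2012.

M. Bun, Y.-H. Chen, and S. Vadhan. Separating computational and statistical differential privacy in the client-server model. In *TCC*, 2016.

M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. In *TCC*, 2016.

L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. In *NeurIPS*, 2021.

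B. Ghazi, R. Ilango, P. Kamath, R. Kumar, and P. Manurangsi. Towards separating computational and statistical differential privacy. In *FOCS*, 2023.

R. Goyal, V. Koppula, and B. Waters. Lockable obfuscation. In *FOCS*, 2017.

R. Goyal, V. Koppula, S. Vusirikala, and B. Waters. On perfect correctness in (lockable) obfuscation. In *TCC*, 2020.

J. Groth, R. Ostrovsky, and A. Sahai. New techniques for noninteractive zero-knowledge. *Journal of the ACM*, 59(3), 2012.

V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6), 1999.

N. Holohan, D. J. Leith, and O. Mason. Optimal differentially private mechanisms for randomised response. *IEEE Transactions on Information Forensics and Security*, 12(11), 2017.

A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

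A. Juels and M. Wattenberg. A fuzzy commitment scheme. In *CCS*, 1999.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *ICML*, 2015.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

M. Naor and B. Pinkas. Efficient oblivious transfer protocols. In *SODA*, 2001.

A. Sahai and B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. In *STOC*, 2014.

L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309), 1965.

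D. Wichs and G. Zirdelis. Obfuscating compute-and-compare programs under LWE. In *FOCS*, 2017.

C. Zhang, Y. Han, Y. Wang, X. Yan, L. Kong, T. Li, and B. Jiang. Differentially private analysis for binary response models: Optimality, estimation, and inference. In *ICML*, 2025.

## A APPENDIX

**Organization.** Appendix A.1 states the published tools. Appendices A.2–A.5 prove Proposition 1, Theorem 1, Corollary 1 and Theorem 2, in that order.

### A.1 Preliminaries

Two random objects are *indistinguishable* if every efficient test accepts them with probabilities that differ negligibly.

**(T1) Obfuscation.** An indistinguishability obfuscator preserves the function computed by a circuit. Obfuscations of two equal-size circuits computing the same function are indistinguishable, even given the circuits.

**(T2) Dual-mode proofs** (Groth et al., 2012; decisional linear assumption). There is a non-interactive proof system for circuit satisfiability with perfect completeness, deterministic verification and two indistinguishable distributions of reference strings. Under every *hiding* string, the law of a proof depends on the statement but not on the witness. A *binding* string comes with a key that efficiently extracts a valid witness from every accepted proof.

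**(T3) Pseudorandomness** (see Sahai & Waters, 2014). One-way functions, and hence Assumption 1, give pseudorandom generators and puncturable pseudorandom functions. A key punctured at a fixed point evaluates the function everywhere else. Given that key, the missing value is indistinguishable from uniform.

**(T4) List recovery** (Guruswami & Sudan, 1999). Given $N$ distinct points of $\mathbb F_q^2$ and $t>\sqrt{kN}$, one can list all polynomials of degree at most $k$ passing through at least $t$ of the points, in deterministic time $\mathrm{poly}(N,q)$.

**(T5) Homomorphic encryption** (Brakerski et al., 2012; Assumption 3). For any polynomial depth bound, there is a semantically secure encryption scheme that evaluates circuits of that depth on ciphertexts. The length of an evaluated ciphertext is independent of the circuit size. With truncated noise, decryption is always correct.

**(T6) Lockable obfuscation** (Goyal et al., 2017; Wichs & Zirdelis, 2017; with perfect correctness, Goyal et al., 2020; Assumption 3). Given a circuit $f$, a string $K\in\{0,1\}^\lambda$ and a message, one can produce a program that returns the message on every input $z$ with $f(z)=K$. Suppose $K$ is uniform and independent of $f$, the message and any side information. Then the program is indistinguishable from one simulated from the sizes alone, even given that side information.

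Uniform exponents can be drawn by bounded rejection sampling. Its failure event is negligible and independent of the private input, so returning $\bot$ on failure preserves pure privacy. In Theorem 2, we may decrease ε by at most a factor of two to make the flip probability a dyadic rational.

### A.2 Proof of Proposition 1

*Proof.* Fix $x$ and let $Q_y$ be the law of $M(x,y)$. Given the randomized label $b$, draw $z\sim Q_b$ and accept it with probability $1-e^{-\varepsilon}Q_{1-b}(z)/Q_b(z)$, which lies in $[0,1]$. Repeat until acceptance. Each trial succeeds with probability $1-e^{-\varepsilon}$, and the accepted value has law
$$Q_b'=\frac{Q_b-e^{-\varepsilon}Q_{1-b}}{1-e^{-\varepsilon}}.$$
Averaging over $b=\mathrm{RR}_\varepsilon(y)$ gives $(Q_y'+e^{-\varepsilon}Q_{1-y}')/(1+e^{-\varepsilon})=Q_y$. Polynomially many trials suffice, except with negligible probability.

If $\mathrm{NP}\subseteq\mathrm{BPP}$, approximate counting (Stockmeyer, 1983) computes $Q_0(z)$ and $Q_1(z)$ to any inverse-polynomial relative error. This determines the acceptance probabilities to any inverse-polynomial additive error. □

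### A.3 Proof of Theorem 1

**Part (i).** The parsing test does not involve $y$. For arbitrary $h,C_j,C_j'\in\mathbb G$, there are $t,s\in\mathbb Z_P$ with $C_j=g^t$ and $C_j'=h^tg^s$. With $z_a=t\rho_a+\rho_a'$, formula (2) becomes
$$D_a=\Big(g^{z_a},\ h^{z_a}g^{\rho_a(s-a)+(y\oplus e(r\oplus a))}\Big).\tag{6}$$
The variables $(z_a,\rho_a)_{a\in R}$ are independent and uniform. Given $(y,r)$, the $D_a$ are therefore independent, and $D_a$ is uniform on $\mathbb G^2$ whenever $a\ne s$.

If $s\notin R$, the law of $D$ does not depend on $y$. If $s\in R$, it depends on $(y,r)$ only through $T=y\oplus e(r\oplus s)$, which is $y$ flipped with probability $\eta$. By (T2), the law of $\pi$ given $D$ does not depend on the witness. Hence $(D,\pi)$ is a post-processing of $T$, and the privacy loss is at most
$$\log\frac{1-\eta}{\eta}=\log\frac{m+2}{m-2}\le\frac4{m-2}\le\frac1\lambda.$$

**Part (ii).** Among $\lambda|J|$ users, every $j\in J$ occurs, except with probability at most $|J|e^{-\lambda}$. The analyst keeps the first message for each $j$. All proofs verify. By (6), the mismatches in (3) are independent Bernoulli$(\eta)$ variables. Hoeffding's inequality shows that (3) fails for some $u$ with probability at most $q\exp(-2p/m^4)=q\exp(-2m^2)$. Otherwise the obfuscated program, with these messages fixed, computes $c$ at every test point.

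**Part (iii).** We need two lemmas.

**Lemma 1.** *Fix bits $b_v$ and elements $a_v,a_v'\in R$, for $v\in\mathbb F_p$. At most $q/(4m^2)$ values $\beta\in\mathbb F_q$ satisfy*
$$\sum_{v}\Big[b_v\oplus e\big(a_v\oplus B_v(\beta)\big)\oplus\nu\big(a_v'\oplus A_v(\beta)\big)\Big]\le(\eta+m^{-2})p.$$

*Proof.* For uniform $\beta$, the values $\beta_1+v\beta_2$ are uniform and pairwise independent. The summands are thus pairwise independent. Within a summand, the last two bits are independent with means $\eta$ and $1/m$, so their exclusive or has mean
$$\eta+\frac{1-2\eta}{m}=\eta+\frac2{m^2}\le\frac12.$$
Each summand therefore has mean at least $\eta+2/m^2$, whatever $b_v$ is. Chebyshev's inequality bounds the probability of the event by $(p/4)/(p/m^2)^2=1/(4m^2)$. □

**Lemma 2.** *Let $n$ be polynomial in $\lambda$. Let $\xi_1,\dots,\xi_{n+1}\in J\times\{0,1\}^\lambda$ be distinct and independent of $\mathsf{crs}$ and all keys. Let $\tilde y_i$ be $c(\xi_i)$ flipped independently with probability $1/m$. Given $\mathsf{crs}$, $\mathsf{pub}$, all the points and $\tilde y_1,\dots,\tilde y_n$, no efficient algorithm predicts $c(\xi_{n+1})$ with non-negligible advantage over $1/2$.*

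*Proof.* Fix the points. The advantage in predicting $\tilde y_{n+1}$ is $1-2/m$ times the advantage in predicting $c(\xi_{n+1})$, so it suffices to bound the former. We change the joint law of
$$(\mathsf{crs},\mathsf{pub},\tilde y_1,\dots,\tilde y_{n+1})$$
in polynomially many indistinguishable steps. All versions of $\Pi$, including the original, are padded to one polynomial size that does not depend on $n$.

*Step 1: replace decryption by extraction.* Switch $\mathsf{crs}$ to binding mode. Then change the second step of $\Pi$. The new version extracts the witness components $(y_j,r_j)$ from $\pi_j$ and sets
$$T_j=y_j\oplus e(r_j\oplus s_j).$$
By perfect extraction and (6), this equals the decrypted value on every input whose proofs verify. Hence (T1) applies.

The exponent $\kappa$ is now used only to form $h$. By DDH, we may replace each $(C_j,C_j')$, both in $\mathsf{pub}$ and in the statements that $\Pi$ verifies, by a uniform pair of group elements. The shifts $s_j$ now appear only inside $\Pi$.

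*Step 2: make the noisy labels independent of $K$.* For $i=1,\dots,n+1$ in turn, we replace $\tilde y_i$ by $F(\xi_i)$. We justify one replacement by the punctured programming method of Sahai & Waters (2014).

In both the old and the new experiment, puncture $F$ and $F'$ at $\xi_i$ and store the bit $c(\xi_i)$ in $\Pi$. The function computed is unchanged, so (T1) applies. All other labels can be generated from the punctured keys, because the points are distinct.

By (T3), we may replace $(F(\xi_i),F'(\xi_i))$ by a uniform pair $(f,f')$. By (1), the stored bit is then $f\oplus N$, where $N$ is Bernoulli$(1/m)$ and $(f,N)$ is independent of all remaining keys, including $K$. The pair consisting of the stored bit and $\tilde y_i$ is
$$(f\oplus N,\ f\oplus N\oplus N')\quad\text{before the replacement},\qquad (f\oplus N,\ f)\quad\text{after it},$$
where $N'$ is a fresh Bernoulli$(1/m)$ bit. In both cases, this is a uniform bit together with a copy flipped independently with probability $1/m$. The two experiments are therefore indistinguishable.

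Puncturing is used only within each comparison, so the program does not grow with $i$. At the end, $\tilde y_i=F(\xi_i)$ for every $i$.

*Step 3: remove $K$ from the program.* Following the code-offset idea of Juels & Wattenberg (1999), define
$$\bar s_j=s_j\oplus B_v(K(u)),\qquad j=(u,v).$$
These offsets are uniform and independent of $K$.

View $K$ as a string of $k=\lambda\log_2q$ bits. Let $G:\{0,1\}^k\to\{0,1\}^{3k}$ be a pseudorandom generator, and let $H$ be a uniform binary $3k\times k$ matrix. Set
$$\Gamma(K')=G(K')\oplus HK',\qquad\omega=\Gamma(K).$$
For each $K'\ne K$, the probability over $H$ that $\Gamma(K')=\omega$ is $2^{-3k}$. Thus $K$ is the only preimage of $\omega$, except with probability at most $2^{-2k}$.

Define a program $\Pi'$ that stores $F,F',(\bar s_j),H,\omega$, the public verification data and the extraction key. It does not store $K$ or $(s_j)$. It verifies the proofs and extracts $(y_j,r_j)$ as before. For each $u\in\mathbb F_q$, it enumerates the set $L_u$ of $\beta\in\mathbb F_q$ such that
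$$\sum_{j=(u,v)}\Big[y_j\oplus F(j,w_j)\oplus e\big(r_j\oplus\bar s_j\oplus B_v(\beta)\big)\oplus\nu\big(F'(j,w_j)\oplus A_v(\beta)\big)\Big]\le(\eta+m^{-2})p.\tag{7}$$

By Lemma 1, on every input there are at most $N_0=q^2/(4m^2)$ pairs $(u,\beta)$ with $\beta\in L_u$. Since $q>\sqrt{\lambda N_0}$, tool (T4) lists in polynomial time all $K'$ of degree less than $\lambda$ with $K'(u)\in L_u$ for every $u$. If some listed $K'$ has $\Gamma(K')=\omega$, then $\Pi'$ evaluates (1) at the test point using $K'$. Otherwise it outputs $\bot$.

At $\beta=K(u)$, inequality (7) is exactly (3). So $\Pi$ accepts an input precisely when its proofs verify and $K$ is listed. When $\omega$ has a unique preimage, $\Pi$ and $\Pi'$ thus compute the same function. By (T1), we may obfuscate $\Pi'$ instead.

*Step 4: erase the program.* The experiment now depends on $K$ only through $G(K)$. By pseudorandomness, we may replace $\omega$ by a uniform string. Except with probability at most $2^{-2k}$, this string has no preimage under $\Gamma$, and $\Pi'$ always outputs $\bot$. By (T1), we may obfuscate the constant program $\bot$ instead.

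The key of $F$ is now used only for the labels $F(\xi_i)$. These are indistinguishable from independent uniform bits, for which the prediction advantage is zero. □

To finish part (iii), note that polynomially many samples from $\mathcal D$ and a fresh test point are distinct, except with negligible probability. The flip probability of $\mathrm{RR}_{\varepsilon'}$ is at least $1/\lambda\ge1/m$, so its labels can be produced from those of Lemma 2 by further independent flips. Evaluating the analyst's classifier at the test point gives a predictor to which Lemma 2 applies. □

### A.4 Proof of Corollary 1

*Proof.* Restrict $w$ to the first $W$ strings. Choose the polynomial $W$ so that $d=|J|W$ satisfies $d^\gamma\ge\lambda|J|$. Index the standard basis of $\mathbb R^d$ by $(j,w)$, give that vector the label $(-1)^{c(j,w)}$, and publish $\mathsf{pub}$. The hinge risk is
$$\frac1d\sum_{j,w}\big(1-(-1)^{c(j,w)}\theta_{j,w}\big)_+,$$
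so its minimum-norm minimizer is $\theta^*_{j,w}=(-1)^{c(j,w)}$. The proof of Theorem 1(ii) uses only that $j$ is uniform. Evaluating the resulting classifier at all $d$ points proves (i).

For (ii), fix an integer $k_0>1/\gamma$. The probability that some point is sampled at least $k_0$ times is at most $d^{1-\gamma k_0}=o(1)$. A uniform test coordinate has been sampled with probability at most $d^{-\gamma}$.

The release of up to $k_0$ independent copies of $\mathrm{RR}_{\varepsilon'}(y)$ is transparent and has budget $k_0\varepsilon'\le\log(m-1)$. By Proposition 1, it can be simulated from one label flipped with probability $1/m$. Lemma 2, applied to the distinct sampled points and the test coordinate, now proves (ii). □

### A.5 Proof of Theorem 2

**Part (i).**

*Step 1: protocol and privacy.* Let $\mu=\alpha/(22\lambda^2)$ and $\tau=\tanh(\varepsilon/2)$. We use disjoint batches of $n_0=\lceil8\lambda/(\tau\mu)^2\rceil$ users.

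For every set $I$ of one or two coordinates of $x$ and every pattern $a$, one batch applies $\mathrm{RR}_\varepsilon$ to $\mathbf 1\{y=1,\ x_I=a\}$. This gives an unbiased estimate $\hat p(I,a)$ of
$$p(I,a)=\Pr_{\mathcal D}(c(x)=1,\ x_I=a).$$
For every index $(I,a,t)$ with $I$ a pair of coordinates of $w$, another batch runs (5). There are polynomially many batches, all assigned in advance.

In (5), the element $U$ is uniform on $\mathbb G\setminus\{1\}$ for every input. Given $U$, each value of $S$ has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$. Hence the protocol is ε-LDP on all inputs.

*Step 2: concentration.* Every positive example contains the pairs (4). If it has $w_I=a$, then $B^r=U^{\kappa K_{I,a}[t]}$, so $\mathrm{sgn}(B^r)=K_{I,a}[t]\,\mathrm{sgn}(U^\kappa)$. All other users send an independent uniform sign. Therefore
$$\mathbb E\big[S\,\mathrm{sgn}(U^\kappa)\big]=\tau\,p(I,a)\,K_{I,a}[t].$$
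By Hoeffding's inequality, the following hold except with negligible probability:

- Every estimate satisfies $|\hat p(I,a)-p(I,a)|\le\mu$.
- Whenever $p(I,a)\ge\mu$, the majority of $S\,\mathrm{sgn}(U^\kappa)$ in batch $(I,a,t)$ equals $K_{I,a}[t]$.

We work on this event. For a pair $I$ of coordinates of $w$, call $(I,a)$ *frequent* if $\hat p(I,a)\ge2\mu$. Frequent patterns have $p(I,a)\ge\mu$, and the others have $p(I,a)<3\mu$.

Let $\mathcal S$ be the set of positive points for which every pattern $(I,w_I)$ is frequent. There are at most $2\lambda^2$ patterns, so the positive points outside $\mathcal S$ have total mass at most $\mu'=6\lambda^2\mu$.

*Step 3: some pair has three frequent patterns.* Positive points then have mass at least $3\mu$, and all of them begin with $\mathsf{pub}$. For a coordinate $i$ of $\mathsf{pub}$, the estimate $\hat p(\{i\},a)$ is at least $2\mu$ for the correct bit $a$ and at most $\mu$ for the other. The analyst thus recovers $\mathsf{pub}$.

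Consider the circuit that has the messages built in, takes $\kappa$ as input, computes three frequent shares of one sharing by majority and interpolates $K$. Since $n_0\le2^{O(\lambda)}$, its depth is bounded by a fixed polynomial in $\lambda$. We take this polynomial as the depth bound in (T5).

The analyst evaluates the circuit on the encryption of $\kappa$ and obtains an encryption of $K$. The lockable obfuscation then releases $\kappa,F,F'$. With $\kappa$, the analyst decodes every frequent share, and can compute $E(w)$ whenever all patterns of $w$ are frequent. It outputs the indicator of $\mathcal S$, which has error at most $\mu'\le\alpha$.

*Step 4: no pair has three frequent patterns.* Any three distinct strings take three distinct patterns on some pair of coordinates. Indeed, one coordinate splits them into groups of sizes one and two, and a second coordinate separates the latter two. A positive point is determined by its $w$, so $|\mathcal S|\le2$. The analyst outputs
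$$f(x)=\mathbf 1\big\{\hat p(I,x_I)>\mu'+\mu\text{ for every set }I\text{ of one or two coordinates}\big\}.$$

If $f(x)=1$, then $p(I,x_I)>\mu'$ for every such $I$. Thus $x$ agrees on each $I$ with some member of $\mathcal S$. This forces $x\in\mathcal S$, since otherwise one $I$ would contain a disagreement with every member. So $f$ has no false positives.

Conversely, $f$ accepts every positive point of mass greater than $\mu'+2\mu$. Its error is therefore at most
$$\mu'+2(\mu'+2\mu)\le22\lambda^2\mu=\alpha.$$

**Part (ii).** Draw $c$ as in Section 4.2, and let $\mathcal D$ be the law of $(\mathsf{pub},w,E(w))$ for uniform $w$. A *real* example is $(x,c(x))$ with $x\sim\mathcal D$. A *dummy* example has the same $\mathsf{pub}$, followed by a uniform $w$, uniform group elements and a uniform label. Dummy examples can be sampled from $\mathsf{pub}$ alone.

*Step 1: two real examples look like dummies.* Let $Z_1,Z_2$ be independent real examples. They involve at most two shares from each sharing. These shares are jointly uniform and independent of $K$. The decryption circuit and the message inside the lockable obfuscation are also independent of $K$. We can therefore make the following indistinguishable changes to $(\mathsf{pub},Z_1,Z_2)$, in order.

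1. Simulate the lockable obfuscation, by (T6).
2. Replace the encryption of $\kappa$ by an encryption of zero, by (T5). The decryption key is no longer used.
3. Replace $F$ and $F'$ by random functions. The two strings $w$ differ except with negligible probability, so the labels and the exponents $\rho$ become independent and uniform.
4. Replace all pairs (4) by uniform pairs. Under DDH, polynomially many pairs $(g^\rho,g^{\rho\kappa})$ are indistinguishable from uniform. Inverting prescribed second components preserves the uniform law.

After these changes, $Z_1$ and $Z_2$ are independent dummy examples for a simulated $\mathsf{pub}$.

*Step 2: one query.* Let $\phi$ be a Boolean circuit generated efficiently from $\mathsf{pub}$ and independent coins. Given the keys and $\phi$, let $\Delta$ be its mean on real examples minus its mean on dummy examples. For fresh dummy examples $Z_1',Z_2'$, conditional independence gives
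$$\mathbb E\Delta^2=\mathbb E\big[(\phi(Z_1)-\phi(Z_1'))(\phi(Z_2)-\phi(Z_2'))\big].$$
The product is a bounded statistic that can be generated efficiently from $(\mathsf{pub},Z_1,Z_2)$. Its mean is zero when $Z_1,Z_2$ are independent dummy examples. By Step 1, $\mathbb E\Delta^2$ is negligible. By Markov's inequality, $|\Delta|$ exceeds any given inverse polynomial only with negligible probability.

*Step 3: adaptive queries.* Run the SQ learner and answer each query by an empirical average over fresh dummy examples. Polynomially many examples bring each answer within half the tolerance of the dummy mean, except with negligible probability.

This entire interaction is generated efficiently from $\mathsf{pub}$, so Step 2 applies to each query. By a union bound, all answers are within the tolerance of the real means, except with negligible probability. Define the oracle to give the simulated answer when it is valid and the exact real mean otherwise. This oracle is always valid, and its interaction differs from the simulated one with negligible probability.

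Finally, let $f$ be the classifier output in the simulated interaction, and apply Step 2 to $\phi(x,y)=\mathbf 1\{f(x)\ne y\}$. Its dummy mean is $1/2$, and its real mean is the error of $f$. Hence the error is at most $1/2-\lambda^{-k}$ only with negligible probability. □
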